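\documentclass[12pt]{article}
\usepackage[a4paper, left=1.15in, right=1.15in, top=1.15in, bottom=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{The Oracle Complexity of Certified Level Values\\ for Non-Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision-guided level adjustment for the Polyak stepsize raises a lower bound on the optimal value whenever a linear system built from subgradients becomes infeasible. Such a bound is valid without any prior knowledge of where the solution lies. We determine how many subgradients are needed to obtain it. Let $n$ be the dimension, $G$ the Lipschitz constant, $R$ the radius of the initial sublevel set and $\varepsilon$ the required gap, and put $\kappa=GR/\varepsilon$. We prove that the deterministic oracle complexity is
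\[
\Theta\Big(n\ln\Big(2+\frac{\kappa^2\ln\kappa}{n}\Big)\Big)
\]
for all $n\ge2$ and $\kappa\ge4$. It equals $(1+o(1))n$ if and only if $\kappa^2\ln\kappa=o(n)$, and it is $\Theta(n\ln\ln n)$ at $\kappa=\sqrt n$. One algorithm, which does not know $R$, attains all of these bounds. The same bounds hold for writing an interior point of a convex body exactly as a convex combination of answers of a linear optimization oracle. We also show that the detector may remain feasible forever along Polyak iterates, and that no deterministic method can guarantee a finite lower bound when the solution set is unbounded.

\noindent\textbf{Keywords: convex optimization; non-smooth optimization; Polyak stepsize; level value; Farkas certificate; oracle complexity}
\end{abstract}

\section{Introduction}

We study lower bounds on the optimal value $f^\star$ of
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x),\qquad \text{s.t.}\quad x\in\X,
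\end{equation}
where $f:\R^n\to\R$ is convex and $\X$ is a known closed convex set, possibly unbounded. A call to the oracle at $x^k\in\X$ returns $f(x^k)$ and a subgradient $g^k$. A starting point $x^0\in\X$ and a tolerance $\varepsilon>0$ are given. Norms are Euclidean, $P_\X$ is the projection onto $\X$, and $\X^\star$ is the solution set.

\begin{assumption}\label{ass}
The function $f$ is $G$-Lipschitz, and there is a number $R$ such that
\begin{equation}\label{radius}
f(x)\ge f(x^0)+\varepsilon\qquad\text{for all $x\in\X$ with $\|x-x^0\|\ge R$.}
\end{equation}
\end{assumption}
We write $\kappa=GR/\varepsilon$. A finite $R$ exists exactly when $\X^\star$ is nonempty and bounded. Its value is usually unknown.

The stepsize of Polyak \cite{polyak} depends on $f^\star$. In practice one substitutes a level value $\bar f$ and iterates
\begin{equation}\label{polyak}
x^{k+1}=P_\X(x^k-s^kg^k),\qquad s^k=\gamma\,\frac{f(x^k)-\bar f}{\|g^k\|^2},\qquad 0<\gamma<\bar\gamma<2 .
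\end{equation}
Many rules for updating $\bar f$ do not keep it below $f^\star$; see, for example, \cite{goffin}. Building on \cite{bragin}, Liu, Bragin, Chen and Guan \cite{liu} proposed a rule that does. Their Polyak Stepsize Violation Detector (PSVD) collects the inequalities
\begin{equation}\label{psvd}
(g^k)^\top(v-x^k)\le-s^k\|g^k\|^2/\bar\gamma
\end{equation}
in an unknown $v\in\R^n$, and the level is raised when they have no common solution. The rule has since been carried over to distributed optimization \cite{ouyang}. Its attraction is that the resulting lower bounds, and the stopping test based on them, do not rest on an estimate of $R$.

The best lower bound of this kind is easy to describe. After calls at $x^1,\dots,x^k$, put
\begin{equation}\label{model}
\varphi_k(v)=\max_{i\le k}\big\{f(x^i)+(g^i)^\top(v-x^i)\big\},\qquad
\bar f_k=\inf_{v\in\X}\varphi_k(v),\qquad F_k=\min_{i\le k}f(x^i).
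\end{equation}
We call $\bar f_k$ the \emph{certified level value}. It satisfies $\bar f_k\le f^\star$. No larger number is justified by the answers, since $\varphi_k$ is a $G$-Lipschitz convex function that could have given the same ones. For $\X=\R^n$, the value $\bar f_k$ is finite exactly when $0\in\operatorname{conv}\{g^1,\dots,g^k\}$. Let $T(n,\kappa)$ be the least number of calls within which some deterministic method reaches
\begin{equation}\label{goal}
F_k-\bar f_k\le\varepsilon
\end{equation}
on every instance that satisfies Assumption~\ref{ass} with $GR/\varepsilon=\kappa$. This is the cost of the best possible detector.

Two lines of earlier work bear on this quantity. The first certifies accuracy with the help of additional information. On a known ball, $O(\kappa^2)$ calls suffice in every dimension \cite{ny,lnn}, and cutting-plane methods also yield certificates \cite{nor}. Recent results of this type use a bound on the distance to the solution \cite{grimmer} or growth constants \cite{weraarchakul}. The parameter-free methods of Jiang, Tang and Zhang \cite{jiang} converge at optimal rates, but turning their certificate into a bound on the gap requires, in general, the true growth modulus. None of these guarantees makes $\bar f_k$ finite on an unbounded set.

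The second line looks for Farkas certificates in the oracle model. Elementary methods bring the convex hull of the answers close to the origin at a linear rate \cite{epelman,beck}, without necessarily reaching it. Cutting-plane methods give approximate certificates, valid on a ball, with $n$ times a logarithmic number of calls \cite{jlsw}. Exact certificates can be found for rational polyhedra \cite{gls}. Dadush, V\'egh and Zambelli \cite{dvz} find them for general polyhedra with $O(n^2\ln(n/\delta))$ calls, where $\delta$ is a condition number of the constraint system.

Three questions remain. The analysis in \cite{liu} gives no rate, so it does not say how long one must wait for the detector. We know of no bound that avoids at least a logarithmic number of calls per dimension, although a certificate consists of only $n+1$ cuts. Finally, we know of no lower bound for \eqref{goal} beyond $n+1$ and the cost of finding an $\varepsilon$-solution.

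Our main result answers these questions. There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $\kappa\ge4$,
\begin{equation}\label{main}
n+c\,n\ln(1+\theta)\ \le\ T(n,\kappa)\ \le\ n+C\,n\ln\big(1+\sqrt\theta\big),
\qquad \theta=\frac{\kappa^2\ln\kappa}{n}.
\end{equation}
First, \eqref{main} gives $T(n,\kappa)=\Theta(n\ln(2+\theta))$ in every regime, and the upper bound is attained without knowing $R$. Second, $T(n,\kappa)/n\to1$ if and only if $\theta\to0$. Below this threshold, the number of calls is asymptotically the number of cuts in the certificate itself. Third, the factor $\ln\kappa$ in $\theta$ cannot be removed. At $\kappa=\sqrt n$, finding an $\varepsilon$-solution and certifying it on a known ball take $O(n)$ calls, whereas \eqref{goal} takes $\Theta(n\ln\ln n)$. We also show that the iteration \eqref{polyak} does not by itself make the PSVD infeasible, which corrects \cite[Lemma~2.5 and Theorem~2.6]{liu}, and that boundedness of $\X^\star$ cannot be dropped.

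Section~\ref{sec:upper} develops the algorithm and proves the upper bound. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} discusses limitations and open questions.

\section{Level Adjustment with an Optimal Number of Oracle Calls}\label{sec:upper}

Subsection~\ref{sub:obst} presents two obstructions that shape the result. Subsection~\ref{sub:alg} introduces the detector problem, the main geometric lemma and the algorithm. Subsection~\ref{sub:int} explains the design informally, and Subsection~\ref{sub:proof} bounds the number of calls.

\subsection{Two Obstructions to Level Adjustment}\label{sub:obst}

The first proposition shows that the query points must be chosen with the detector in mind.

\begin{proposition}\label{prop:counter}
Let $\X=\R^2$ and $f(x)=|x_1|+\sqrt{1+x_2^2}-1$, whose unique minimizer is $0$. Let the oracle use $\operatorname{sign}(0)=1$. Run \cite[Algorithm~2.1]{liu} from $x^0=(1,1)$ with initial level $-1/2$, $\gamma=1/2$ and $\bar\gamma=1$. Then the PSVD is always feasible, the level never changes, and $\inf_kf(x^k)>f^\star=0$.
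\end{proposition}

\begin{proof}
Suppose that $|x_1^k|\le1$, $0<x_2^k\le1$ and the level is $-1/2$. Then $1\le\|g^k\|^2\le3/2$ and $1/2\le f(x^k)+1/2<2$, so $1/6\le s^k<1$. The update gives
\[
|x_1^{k+1}|=\big||x_1^k|-s^k\big|\le1,\qquad
x_2^{k+1}=x_2^k\Big(1-\frac{s^k}{\sqrt{1+(x_2^k)^2}}\Big)\in(0,\,0.9\,x_2^k].
\]
All subgradients so far have a positive second coordinate. Hence $v=(0,-t)$ satisfies \eqref{psvd} for large $t$, and the level is kept. By induction this holds for every $k$. Since $x_2^k\to0$, we have $|x_1^{k+1}|=\big||x_1^k|/2-1/4\big|+o(1)$. The limiting map is a contraction with fixed point $1/6$. Thus $f(x^k)\to1/6$, while every $f(x^k)$ is positive.
\end{proof}

The proof of \cite[Lemma~2.5]{liu} uses one point that is feasible at all iterations. In this example each finite system is feasible, but the feasible sets recede to infinity. The validity of the levels \cite[Theorem~2.3]{liu} is not affected.

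The second proposition shows that a nonempty $\X^\star$ is not enough for any choice of query points.

\begin{proposition}\label{prop:unbounded}
For every deterministic method there is a $2$-Lipschitz convex function on $\X=\R^2$ that attains its minimum and for which $\bar f_k=-\infty$ for all $k$.
\end{proposition}

\begin{proof}
For a closed dyadic interval $I$ of length $2^{-j}$, $j\ge1$, let
\[
f_I(x)=\sqrt{x_1^2+\operatorname{dist}(x_2,I)^2/j^2}-x_1 .
\]
This function is convex, nonnegative and $2$-Lipschitz. Where $x_2\notin I$, it is differentiable and its first partial derivative is negative. There are countably many such functions. Consequently, only countably many points can be queried in runs in which every answer is the value and gradient of some $f_I$. Choose $\alpha$ that is not the second coordinate of any of these points, and let $f=\sup_{I\ni\alpha}f_I$. Then $f(0,\alpha)=0=f^\star$.

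If $x_2\ne\alpha$, the numbers $\operatorname{dist}(x_2,I)/j$ with $I\ni\alpha$ are not all zero and tend to zero as $j\to\infty$. The supremum is therefore attained by some $I$ with $x_2\notin I$, and the oracle returns $\nabla f_I(x)$. By induction no query has $x_2=\alpha$. All returned subgradients then have a negative first coordinate, so $\varphi_k$ is unbounded below.
\end{proof}

\subsection{The Detector Problem and the Algorithm}\label{sub:alg}

Replacing $f$ by $x\mapsto f(x^0+\varepsilon x/G)/\varepsilon$, and $\X$ accordingly, we assume until the end of Section~\ref{sec:lower} that
\[
x^0=0,\qquad G=\varepsilon=1,\qquad R=\kappa .
\]
To \emph{cut at} a point $x\in\R^n$ means the following. We call the oracle at $p=P_\X(x)$ and receive $g$. We set $h=g+2(x-p)/\|x-p\|$, with $h=g$ if $x=p$. We then add the inequality
\begin{equation}\label{detector}
h^\top(v-x)\le-1
\end{equation}
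to a linear system in $v\in\R^n$, called the \emph{detector problem}. For $x\in\X$, this is the PSVD inequality \eqref{psvd} with its right-hand side fixed at $-\varepsilon$.

\begin{lemma}\label{lem:cut}
Every cut has $\|h\|\le3$. If $\|x\|\ge3\kappa$, then $h^\top x\ge1$. If the detector problem is infeasible after $k$ calls, then $\bar f_k\ge F_k-1$.
\end{lemma}

\begin{proof}
The first claim follows from $\|g\|\le1$. Let $\ell(v)=f(p)+h^\top(v-p)$. Since $(x-p)^\top(v-p)\le0$ for $v\in\X$, we have
\[
\ell\le\varphi_k\le f\ \text{ on }\X,\qquad \ell(x)\ge f(p)+\|x-p\| .
\]
Hence $h^\top x=\ell(x)-\ell(0)\ge f(p)-f(0)+\|x-p\|$. If $\|p\|\ge\kappa$, this is at least $1$ by \eqref{radius}. If $\|p\|<\kappa$ and $\|x\|\ge3\kappa$, it is at least $-\kappa+2\kappa\ge1$.

Finally, if the system is infeasible, every $v\in\X$ violates some inequality \eqref{detector}. For that cut, $\varphi_k(v)\ge\ell(v)>\ell(x)-1\ge f(p)-1\ge F_k-1$.
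\end{proof}

The detector problem will be made infeasible by working with the cone over its feasible set. For $K\ge1$, a \emph{$K$-oracle} on $\R^d$ maps each $z\ne0$ to a vector $a$ with
\[
\|a\|\le1,\qquad a^\top z\ge\|z\|/K .
\]
Let $\N_s$ be the Gaussian measure with mean $0$ and covariance $s^2I$. We use three classical facts.
\begin{itemize}
\item[(F1)] For convex $V$, the function $q\mapsto\N_s(V-q)$ is log-concave \cite{prekopa}.
\item[(F2)] Under a log-concave density, every closed half-space that contains the mean has probability at least $1/e$ \cite{lv}.
\item[(F3)] $\N_s\{z:|a_i^\top z|\le1\text{ for all }i\}\ge\prod_i\N_s\{z:|a_i^\top z|\le1\}$ \cite{sidak}.
\end{itemize}

The next lemma is the main tool. Its point is that the number $J$ of halvings appears inside the logarithm. The proof combines centroid cuts \cite{levin,newman} with the correlation argument of the modified perceptron \cite{bfkv,dv}.

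\begin{lemma}\label{lem:doubling}
Let a $K$-oracle on $\R^d$, a unit vector $\xi$ and an integer $J\ge1$ be given. There is a deterministic procedure that makes
\[
m\le150\,d\ln\big(1+K^2J/d\big)
\]
calls, with answers $a_1,\dots,a_m$, such that
\begin{equation}\label{cap}
a_i^\top u\le0\ \text{ for all }i\qquad\Longrightarrow\qquad \xi^\top u\le2^{-J}\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=K^2J/d$ and $s=\frac12\sqrt{1+\beta}$. The procedure maintains the polyhedron $V=\{z:a_i^\top z\le1\text{ for all answers so far}\}$ and a center $q$. Initially $V=\R^d$ and $q=2K\xi$. In each step, let $\bar z$ be the mean of the Gaussian with center $q$ and covariance $s^2I$, conditioned on $V$.
\begin{itemize}
\item If $\|\bar z\|>K$, call the oracle at $\bar z$ and update $V$.
\item If $\|\bar z\|\le K$, replace $q$ by $2\bar z$. We call this a doubling.
\end{itemize}
The procedure ends after $J$ doublings. Throughout, $\|q\|\le2K$. Define
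\[
\Phi(V,q)=-\ln\N_s(V-q).
\]
By (F1), $\Phi$ is convex in $q$. Differentiating the Gaussian integral gives
\begin{equation}\label{grad}
\nabla_q\Phi(V,q)=(q-\bar z)/s^2 .
\end{equation}

\textbf{Proof of \eqref{cap}.} Suppose that $a_i^\top u\le0$ for all $i$. At every step $V+tu\subseteq V$ for $t\ge0$, so $\Phi(V,q+tu)\le\Phi(V,q)$. By \eqref{grad}, $\bar z^\top u\ge q^\top u$. A doubling therefore replaces $q^\top u$ by at least $2q^\top u$. At the end,
\[
2^J\cdot2K\,\xi^\top u\le q^\top u\le2K\|u\| .
\]

\textbf{Proof of the bound on $m$.} Initially $\Phi=0$. An answer $a$ satisfies $a^\top\bar z>1$, so it removes from $V$ the half-space $\{z:a^\top z\ge a^\top\bar z\}$. By (F2), $\Phi$ increases by at least $-\ln(1-1/e)>0.458$. By convexity and \eqref{grad}, a doubling changes $\Phi$ by at least
\[
(q-\bar z)^\top(2\bar z-q)/s^2\ge-12K^2/s^2 .
\]
Hence, at any moment at which $m$ calls have been made,
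\begin{equation}\label{philow}
\Phi\ge0.458\,m-12JK^2/s^2 .
\end{equation}
On the other hand, $V$ contains the symmetric set $W=\{z:|a_i^\top z|\le1\text{ for all }i\}$, and
\[
\N_s(W-q)\ \ge\ e^{-2K^2/s^2}\N_s(W)\ \ge\ e^{-2K^2/s^2}(2s)^{-d}\N_{1/2}(W)\ \ge\ e^{-2K^2/s^2}(2s)^{-d}\,0.95^m .
\]
The first inequality follows by pairing $z$ with $-z$ in the integral and using $\|q\|\le2K$. The second compares the two densities, using $s\ge1/2$. The third is (F3), because a standard normal variable lies in $[-2,2]$ with probability above $0.95$. Since $-\ln0.95<0.052$, comparison with \eqref{philow} yields
\[
0.4\,m\le\frac{14JK^2}{s^2}+d\ln(2s)=\frac{56\,d\beta}{1+\beta}+\frac d2\ln(1+\beta)\le57\,d\ln(1+\beta).
\]
This proves the bound, and with it the termination of the procedure.
\end{proof}

The algorithm runs trials with increasing radii $r\ge3$. Define
\begin{equation}\label{params}
\theta(r)=\frac{r^2\ln r}{n},\qquad
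\Lambda(r)=\ln\big(1+\sqrt{\theta(r)}\big),\qquad
\sigma(r)=\exp\Big(-\frac{5\ln r}{\min\{1,\sqrt{\theta(r)}\}}\Big).
\end{equation}
To \emph{probe} a unit vector $\xi$ is to cut at $x=r\xi$. The probe \emph{succeeds} if $h^\top x\ge1$, and \emph{fails} otherwise. By Lemma~\ref{lem:cut}, no probe fails once $r\ge3\kappa$.

A request $z=(t,y)\ne0$ in $\R\times\R^n$ is answered as follows. If $t<-\|y\|$, return $a=(-1,0)$. If $t>\|y\|$, cut at $x=ry/t$. If $|t|\le\|y\|$, probe $y/\|y\|$. In the last two cases return
\begin{equation}\label{conic}
a=\frac1{5r}\big(1-h^\top x,\ rh\big).
\end{equation}

\medskip
\noindent\textbf{Algorithm 2.1: Level Certification by Spanning and Doubling}

\smallskip
\noindent\textbf{Step 1 (Initialization)} Set $r=3$. Start with an empty detector problem and an empty list $S$.

\noindent\textbf{Step 2 (Spanning)} If $\theta(r)>1$, empty $S$. While the smallest eigenvalue of $A=\sum_{h\in S}hh^\top$ is less than $\sigma(r)^2$, probe a unit eigenvector for that eigenvalue. If the probe succeeds, append its vector $h$ to $S$. If it fails, go to Step~5.

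\noindent\textbf{Step 3 (Doubling)} Put
\[
w=\Big(6|S|+1,\ -\sum_{h\in S}h\Big),\qquad J=1+\big\lceil\log_2(20n/\sigma(r))\big\rceil .
\]
Run the procedure of Lemma~\ref{lem:doubling} with $d=n+1$, $K=8r$ and $\xi=w/\|w\|$, answering its requests as described above. If a probe fails, go to Step~5.

\noindent\textbf{Step 4 (Level Adjustment)} Return the best point found and the level value $F_k-1$, and stop.

\noindent\textbf{Step 5 (Radius Adjustment)} Replace $r$ by the number $r'>r$ with $\Lambda(r')=2\Lambda(r)$, and go to Step~2.

\subsection{Intuitive Explanation}\label{sub:int}

A nonnegative combination of cuts whose slope is small but nonzero only pushes the feasible set of the detector far away. Infeasibility requires a slope that is exactly zero. The algorithm divides this task in two.

Step~2 collects slopes that span $\R^n$ linearly, without regard to signs. They may be extremely ill-conditioned, and this tolerance is the reason why barely more than $n$ calls are needed. Step~3 then cancels the sum of these slopes, up to a tiny error, by a nonnegative combination of further slopes. Each vector of $S$ enters the sum with coefficient one. The error can therefore be absorbed by a small change in these coefficients, which remain positive. Rounding arguments of this kind are familiar in conic feasibility \cite{dvzrescale}. The poor conditioning affects Step~3 only through $J$, and the choice of $\sigma(r)$ balances the two costs.

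In Step~3, each doubling halves the remaining error. Starting a new cutting-plane method for each halving would cost $J$ times as much as one run. Lemma~\ref{lem:doubling} keeps a single polyhedron instead. It moves the center only when the conditional mean is near the origin, and at such moments the gradient \eqref{grad} is small. Most of the progress made by earlier cuts thus survives the move.

\subsection{Complexity Proof}\label{sub:proof}

We first bound Step~2 with a determinant potential, as in the analysis of the second-order perceptron \cite{ccg}.

\begin{lemma}\label{lem:span}
During the trial with radius $r$, the list $S$ has at most $n+n\min\{1,\sqrt{\theta(r)}\}$ entries.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(r)$. Entries from earlier trials are present only if $\theta(r)\le1$. In that range $\sigma(r)=\exp(-5\sqrt{n\ln r}/r)$ increases with $r$. Hence every entry $h$ was obtained from a unit eigenvector $\xi$ of the then current matrix $A$, with eigenvalue below $\sigma^2$ and with $h^\top\xi\ge1/r$. Appending $h$ multiplied $\det(I+A/\sigma^2)$ by
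\[
1+h^\top(\sigma^2I+A)^{-1}h\ge\frac1{2\sigma^2r^2}.
\]
Let $|S|=\omega n$, where we may assume $\omega\ge1$. Since $\operatorname{tr}A\le9\omega n$, the arithmetic-geometric mean inequality gives $\det(I+A/\sigma^2)\le(10\omega/\sigma^2)^n$. With $\lambda=\ln(1/\sigma^2)$, we obtain
\[
\omega\big(\lambda-\ln(2r^2)\big)\le\lambda+\ln(10\omega)\le\lambda+2+\omega .
\]
For $r\ge3$ we have $1+\ln(2r^2)\le4\ln r$ and $\lambda\ge10\ln r$. Therefore
\[
\omega-1\le\frac{4\ln r+2}{\lambda-4\ln r}\le\frac{6\ln r}{0.6\,\lambda}=\min\{1,\sqrt{\theta(r)}\}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trial}
As long as no probe fails, the answers in Step~3 are those of an $8r$-oracle. If Step~3 is completed, the detector problem is infeasible.
\end{lemma}

\begin{proof}
In \eqref{conic} we have $\|h\|\le3$ and $\|x\|\le r$, so $\|a\|\le1$. If $t>\|y\|$, then $5r\,a^\top z=t$. If $|t|\le\|y\|$ and the probe succeeds, then
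\[
5r\,a^\top z=t+(h^\top x)(\|y\|-t)\ge\|y\| .
\]
In both cases $a^\top z\ge\|z\|/(5\sqrt2\,r)\ge\|z\|/(8r)$. If $t<-\|y\|$, then $a^\top z=|t|\ge\|z\|/\sqrt2$. This proves the first claim.

Suppose that Step~3 is completed and that $v$ is feasible for the detector problem. Put $y=v/r$ and $u=(1,y)$. By \eqref{detector}, every answer satisfies $a^\top u\le0$. Lemma~\ref{lem:span} gives $|S|\le2n$, so $\|w\|\le20n$. Lemma~\ref{lem:doubling} then yields
\begin{equation}\label{wsmall}
w^\top u\le20n\,2^{-J}\|u\|<\sigma(r)\|u\| .
\end{equation}
Each $h\in S$ comes from a cut at a point of norm at most $r$. Thus \eqref{detector} implies $h^\top y\le3$, and hence $|h^\top y|\le6-h^\top y$. Since Step~2 was completed,
\[
\sigma(r)\|y\|\le\sqrt{y^\top Ay}\le\sum_{h\in S}|h^\top y|\le6|S|-\sum_{h\in S}h^\top y=w^\top u-1 .
\]
It follows that $w^\top u\ge1+\sigma(r)\|y\|\ge\sigma(r)\|u\|$, contradicting \eqref{wsmall}.
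\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass} with $\kappa\ge4$, Algorithm~2.1 stops after at most
\[
n+C\,n\ln\Big(1+\kappa\sqrt{\frac{\ln\kappa}{n}}\Big)
\]
oracle calls, where $C$ is an absolute constant. When it stops, \eqref{goal} holds. The algorithm does not use $R$ or $\kappa$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:cut} and~\ref{lem:trial} give \eqref{goal} at termination. To count calls, consider a trial with radius $r$ and write $\theta=\theta(r)$. By \eqref{params},
\[
\frac{r^2J}{n}=O\Big(\frac{r^2\ln n}{n}+\max\{\theta,\sqrt\theta\}\Big).
\]
If $n\le r^4$, then $r^2\ln n/n\le4\theta$. Otherwise $r^2\ln n/n\le(r/\sqrt n)\,n^{-1/4}\ln n\le2\sqrt\theta$. Thus $r^2J/n=O(\max\{\theta,\sqrt\theta\})$. By Lemma~\ref{lem:doubling}, Step~3 makes $O(n\Lambda(r))$ calls, whether or not it is interrupted.

A trial contains at most one failed probe, and $n\Lambda(r)\ge n\ln(1+3/n)\ge1$. If $\theta(r)>1$, Step~2 makes at most $2n\le3n\Lambda(r)$ successful probes. All trials with $\theta(r)\le1$ share one list. By Lemma~\ref{lem:span}, their successful probes in Step~2 number at most $n+2n\Lambda(\tilde r)$ in total, where $\tilde r$ is the last such radius.

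Since $\Lambda$ doubles from trial to trial, the total is $n+O(n\Lambda(r^\star))$, where $r^\star$ is the final radius. Every trial with $r\ge3\kappa$ is completed. Hence $\Lambda(r^\star)\le2\Lambda(3\kappa)\le10\Lambda(\kappa)$, where the last step uses $\theta(3\kappa)\le25\,\theta(\kappa)$.
\end{proof}

In trials with $\theta(r)\le1$, Gaussian means can be avoided. Start from $q=\xi$, request $q$, and replace $q$ by $q-(a^\top q)a$, as in \cite{bfkv}. Each step multiplies $\|q\|^2$ by at most $1-K^{-2}$ and does not decrease $q^\top u$ when $a^\top u\le0$. Thus \eqref{cap} holds after at most $\lceil2K^2J\rceil=O(n\Lambda(r))$ steps. In this regime the algorithm needs only eigenvectors, vector operations and projections onto $\X$.

\section{A Matching Lower Bound}\label{sec:lower}

In this section $\X=\R^n$ and $\mu=4/\kappa\le1$. The hard functions are support functions that are minimized at the starting point, so the entire cost is that of certification. Subsection~\ref{sub:resist} constructs a resisting oracle, and Subsection~\ref{sub:lowproof} chooses its parameters.

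\subsection{The Resisting Oracle}\label{sub:resist}

By positive homogeneity we may assume that the queries $x^k$ are unit vectors. A query at the origin is treated as a query at a fixed unit vector, since every subgradient of a support function is also a subgradient at the origin.

After seeing $x^k$, the adversary chooses a \emph{candidate} $w^k$. It finds the first index $k'\le k$ that maximizes $(w^{k'})^\top x^k$, and answers with the subgradient $w^{k'}/4$ and the value $(w^{k'})^\top x^k/4$.

\begin{lemma}\label{lem:reduce}
Suppose that, against any deterministic method, candidates $w^1,\dots,w^M$ can be chosen so that
\begin{itemize}
\item[\textup{(A)}] $\|w^k\|\le4$ and $(w^k)^\top x^k\ge\mu$ for all $k$;
\item[\textup{(B)}] $(w^{k'})^\top x^k\le(w^k)^\top x^k$ whenever $k'>k$;
\item[\textup{(C)}] some vector $u$ satisfies $(w^k)^\top u<0$ for all $k$.
\end{itemize}
Then $T(n,\kappa)\ge M+1$.
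\end{lemma}

\begin{proof}
Let $f(x)=\frac14\max\{\mu\|x\|,\ \max_k(w^k)^\top x\}$. This function is convex and $1$-Lipschitz, with $f(0)=0$ and $f(x)\ge\|x\|/\kappa$. It therefore satisfies Assumption~\ref{ass}. By (A) and (B), all answers are correct for $f$. By (C), $\bar f_M=-\infty$.
\end{proof}

The adversary begins with \emph{opening moves}. In the $k$-th of these it chooses a unit vector $e_k$, orthogonal to $e_1,\dots,e_{k-1}$, such that $x^k\in\operatorname{span}\{e_1,\dots,e_k\}$ and $e_k^\top x^k\ge0$. It sets
\begin{equation}\label{opening}
w^k=e_k+\mu x^k .
\end{equation}
These candidates satisfy (A). They satisfy (B) because $e_{k'}\perp x^k$ for $k'>k$. They are linearly independent because $e_k^\top w^k\ge1$, so they satisfy (C). Using $n$ opening moves gives
\begin{equation}\label{nplusone}
T(n,\kappa)\ge n+1 .
\end{equation}

An opening move spends one dimension per call. To get more calls from each dimension, we use a homogeneous version of the classical coordinatewise bisection \cite{ny,bgp}. Fix integers $b,L\ge1$. A \emph{block} is a copy of $\R^{b+1}$ with coordinates $y_0,\dots,y_b$, together with independent uniform signs $\zeta_{i,l}$ for $1\le i\le b$ and $1\le l\le L$. Put $t=y_0/\sqrt b$ and
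\[
m_{i,0}=0,\qquad m_{i,l}=m_{i,l-1}+2\cdot4^{-l}\zeta_{i,l},\qquad
\psi_{i,l}(y)=4^{-l}\big(|y_i-m_{i,l}\,t|-4^{-l}t\big)
\]
for $0\le l\le L$. Each $\psi_{i,l}$ is the maximum of two linear forms. Let $\V$ be the set of coefficient vectors of all these forms. Let $\hat u$ be the unit vector in the direction $(\sqrt b,m_{1,L},\dots,m_{b,L})$.

The signs are read lazily. Let $l_i$ be the number of signs of coordinate $i$ read so far. Given $y$, the \emph{reading procedure} halts at once if $t\le0$. If $t>0$, it chooses, among the coordinates with $l_i<L$, one that maximizes
\[
U_i=4^{-l_i-1}\big(|y_i-m_{i,l_i}t|+4^{-l_i-1}t\big),
\]
and reads $\zeta_{i,l_i+1}$. It halts if $\zeta_{i,l_i+1}(y_i-m_{i,l_i}t)\le0$, and otherwise repeats. In either case $l_i$ is then increased by one. If the procedure needs a sign and none is left, the block is \emph{exhausted}.

\begin{lemma}\label{lem:block}
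Every $v\in\V$ satisfies
\[
\|v\|\le\sqrt2,\qquad v^\top\hat u\le-\frac{16^{-L}}{3\sqrt{2b}}.
\]
Each sign that is read halts the procedure with conditional probability at least $1/2$. When the procedure halts, $\max_{v\in\V}v^\top y$ is nonnegative and is attained by a vector determined by the signs read so far.
\end{lemma}

\begin{proof}
For $l'\ge l$ we have $|m_{i,l'}-m_{i,l}|\le\frac23\,4^{-l}$, and also $|m_{i,l}|+4^{-l}\le1$. The second inequality gives $\|v\|^2\le1+1/b\le2$. By the first, each $\psi_{i,l}$ is at most $-16^{-l}/3$ at the point $(\sqrt b,m_{1,L},\dots,m_{b,L})$, whose norm is at most $\sqrt{2b}$. The claim about halting holds because an unread sign is uniform.

If $t\le0$, then $\psi_{i,l}(y)\le|y_i|+|t|=\psi_{i,0}(y)$, which is nonnegative and involves no sign. Let $t>0$. The triangle inequality gives $\psi_{i,l_i+1}(y)\le U_i$, with equality when the halting condition holds. For $l\ge l_i+2$,
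\[
\psi_{i,l}(y)\le4^{-l_i-2}\big(|y_i-m_{i,l_i}t|+4^{-l_i}t\big)\le U_i .
\]
The term revealed by the halting sign thus equals $\max_iU_i>0$, and it is at least as large as every term that involves an unread sign.
\end{proof}

We now use $J$ blocks in succession. The vector $u$ in (C) will have length $2^j$ in block $j$. The earlier blocks together then weigh no more than the current one. The later blocks weigh more, but they are randomly rotated and the queries are nearly orthogonal to their part of $u$. Each block can therefore be played almost as though it were alone.

\begin{lemma}\label{lem:chain}
Let $J,b,L\ge1$ be integers and let $\tau\ge0$. Suppose that $J(b+1)\le n$, that $16^L\le\kappa/(68\sqrt b)$, and that
\begin{equation}\label{conds}
\tau\sqrt J\le1,\qquad (\mu\tau+\tau^2)\,2^{J+1}\le\mu,\qquad
(J-1)Jb^2L^2e^{-b\tau^2/4}\le\tfrac14 .
\end{equation}
Then $T(n,\kappa)\ge n-J(b+1)+JbL/4$.
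\end{lemma}

\begin{proof}
Make $n-J(b+1)$ opening moves. Let $E$ be the orthogonal complement of the vectors $e_k$ used. It is orthogonal to all queries and candidates so far. Split $E$ into $J$ orthogonal subspaces of dimension $b+1$. Make the $j$-th of them a block, using an independent uniformly random orthonormal basis and independent signs. Denote its vectors by $\V_j$ and $\hat u_j$. By Lemma~\ref{lem:block} and the bound on $16^L$,
\begin{equation}\label{margin}
v^\top\hat u_j\le-4\mu\qquad\text{for all }v\in\V_j .
\end{equation}
For a query $x$, let $x_{[j]}$ be its projection onto block $j$. Let $\hat x_{[j]}=x_{[j]}/\|x_{[j]}\|$, with $\hat x_{[j]}=0$ if $x_{[j]}=0$.

The adversary treats $M=\lfloor JbL/4\rfloor$ further queries as follows. Block $1$ is current at first. Given $x$, it runs the reading procedure on the projection of $x$ onto the current block. Whenever that block is exhausted, the next one becomes current and the procedure continues there. If the procedure halts in block $j$, the adversary takes the maximizer $v\in\V_j$ from Lemma~\ref{lem:block} and chooses
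\begin{equation}\label{candidate}
w=v+\mu x+\tau\sum_{j'>j}\hat x_{[j']} .
\end{equation}

\textbf{A favorable outcome exists.} A query reads at most two signs in expectation. By Markov's inequality, the $M$ queries read all $JbL$ signs with probability at most $1/2$.

Suppose that block $j'$ has not yet been current when a query $x$ arrives. This event and the query depend only on the bases and signs of earlier blocks. Condition on these and on the signs of block $j'$. Each $v'\in\V_{j'}\cup\{\hat u_{j'}\}$ then has a uniformly random direction in its block and norm at most $\sqrt2$. A uniform unit vector in $\R^d$ has first coordinate above $\eta\ge0$ with probability at most $e^{-d\eta^2/2}$ \cite[Lemma~2.2]{ball}. Hence
\begin{equation}\label{hidden}
(v')^\top x\le\tau\|x_{[j']}\|
\end{equation}
fails with probability at most $e^{-b\tau^2/4}$. There are at most $M$ queries, $J-1$ such blocks and $2b(L+1)+1\le5bL$ vectors per block. By \eqref{conds}, the probability that some inequality \eqref{hidden} fails is at most $5/16$.

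Fix an outcome in which the procedure halts for all $M$ queries and all inequalities \eqref{hidden} hold. We verify the conditions of Lemma~\ref{lem:reduce}.

\textbf{Proof of (A).} A candidate \eqref{candidate} has norm at most $\sqrt2+\mu+\tau\sqrt J\le4$, and
\begin{equation}\label{value}
w^\top x=v^\top x+\mu+\tau\sum_{j'>j}\|x_{[j']}\|\ge\mu .
\end{equation}

\textbf{Proof of (B).} An opening query is orthogonal to $E$. Its product with a candidate \eqref{candidate} is therefore at most $\mu$, which suffices by (A). Now let $x$ be answered in block $j$ with $v$ and $w$. Let $\tilde w$ be a later candidate, built from $\tilde v\in\V_{\tilde\jmath}$ with $\tilde\jmath\ge j$. Then
\[
\tilde w^\top x\le\tilde v^\top x+\mu+\tau\sum_{j'>\tilde\jmath}\|x_{[j']}\| .
\]
If $\tilde\jmath=j$, then $\tilde v^\top x\le v^\top x$ because $v$ is a maximizer. If $\tilde\jmath>j$, then $\tilde v^\top x\le\tau\|x_{[\tilde\jmath]}\|$ by \eqref{hidden}, while $v^\top x\ge0$. In both cases \eqref{value} gives $\tilde w^\top x\le w^\top x$.

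\textbf{Proof of (C).} Let $u_1=\sum_{j=1}^J2^j\hat u_j$. For a query $x$ answered in block $j$, \eqref{hidden} gives
\[
x^\top u_1\le2^{j+1}+\tau2^{J+1},\qquad \sum_{j'>j}\hat x_{[j']}^\top u_1\le\tau2^{J+1}.
\]
With \eqref{margin} and \eqref{conds}, this yields
\[
w^\top u_1\le-4\mu\,2^j+2\mu\,2^j+(\mu\tau+\tau^2)2^{J+1}<0 .
\]
The opening candidates are orthogonal to $u_1$. They are also linearly independent, so some $u_0$ has a negative product with each of them. Then $u=u_1+\eta u_0$ satisfies (C) for small $\eta>0$.

Lemma~\ref{lem:reduce} now gives $T(n,\kappa)\ge n-J(b+1)+M+1$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sub:lowproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\kappa\ge4$,
\[
T(n,\kappa)\ge n+c\,n\ln\Big(1+\frac{\kappa^2\ln\kappa}{n}\Big).
\]
This many calls are needed even to make $\bar f_k$ finite for support functions $f$ with $\|x\|/\kappa\le f(x)\le\|x\|$.
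\end{theorem}

\begin{proof}
Let $\theta=\kappa^2\ln\kappa/n$. We fix a large absolute constant $B$, and then a constant $\kappa_0$ that is large in terms of $B$. In each use of Lemma~\ref{lem:chain} we take
\[
L=\big\lfloor\log_{16}\big(\kappa/(68\sqrt b)\big)\big\rfloor .
\]

\textbf{Case 1: $\kappa<\kappa_0$.} Here $n\ln(1+\theta)\le\kappa_0^2\ln\kappa_0$, so \eqref{nplusone} suffices when $c$ is small.

\textbf{Case 2: $\kappa\ge\max\{\kappa_0,n^{3/5}\}$.} Take $J=1$, $b=n-1$ and $\tau=0$, so that \eqref{conds} holds. Since $\kappa/\sqrt b\ge\kappa^{1/6}$, we have $L\ge(\ln\kappa)/20$. Lemma~\ref{lem:chain} gives
\[
T(n,\kappa)\ge\frac{n\ln\kappa}{160}\ge n+\frac{n\ln\kappa}{320}.
\]
This suffices because $\ln(1+\theta)\le4\ln\kappa$.

\textbf{Case 3: $\kappa_0\le\kappa<n^{3/5}$.} Take
\[
d=\min\Big\{n,\Big\lfloor\frac{\kappa^2\ln\kappa}{B}\Big\rfloor\Big\},\qquad
J=\Big\lfloor\frac{\log_2\kappa}{10}\Big\rfloor,\qquad
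b=\Big\lfloor\frac dJ\Big\rfloor-1,\qquad \tau=\kappa^{-0.7}.
\]
For large $\kappa_0$ we have $\kappa^{5/3}\le d\le\kappa^3$, $J\ge(\ln\kappa)/10$, $b\ge\kappa^{1.6}$ and $d/2\le Jb<J(b+1)\le d$. The conditions \eqref{conds} hold for large $\kappa_0$. Indeed, $\tau\sqrt J\to0$, and
\[
(\mu\tau+\tau^2)2^{J+1}=O(\kappa^{-1.3})=o(\mu).
\]
Moreover, $e^{-b\tau^2/4}\le e^{-\kappa^{0.2}/4}$, while $J$, $b$ and $L$ are bounded by powers of $\kappa$.

Put $\vartheta=\kappa^2\ln\kappa/d\ge B$. Since $\kappa^2/b\ge\kappa^2J/d\ge\vartheta/10$ and $2\ln16<6$, we have $L\ge(\ln\vartheta)/6$ for large $B$. If also $\ln B\ge96$, Lemma~\ref{lem:chain} gives
\[
T(n,\kappa)\ge n-d+\frac{d\ln\vartheta}{48}\ge n+\frac{d\ln\vartheta}{96}.
\]
If $d=n$, then $\vartheta=\theta\ge B$ and $\ln\vartheta\ge\frac12\ln(1+\theta)$. If $d<n$, then $d\ge n\theta/(2B)\ge n\ln(1+\theta)/(2B)$. The claim follows in both cases.
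\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{main}.

\section{Applications}\label{sec:app}

We return to the original scaling and record three consequences.

\subsection{Convergence of Level Values}

Suppose that $f$ is $G$-Lipschitz and that $\X^\star$ is nonempty and bounded. Then Assumption~\ref{ass} holds for every $\varepsilon$. Running Algorithm~2.1 with tolerances that tend to zero makes both $\bar f_k$ and $F_k$ converge to $f^\star$. This is the conclusion sought in \cite{liu}. By Proposition~\ref{prop:unbounded}, it cannot be guaranteed without the boundedness hypothesis.

The algorithm can also be run after any other method. Suppose that $f(x)-f^\star\ge\alpha\|x-x^\star\|$ on $\X$ and that $x^0$ is already $\varepsilon$-optimal. Then \eqref{radius} holds with $R=4\varepsilon/\alpha$, so $\kappa=4G/\alpha$. The cost of certification is then independent of $\varepsilon$, and $\alpha$ need not be known. For fixed $G/\alpha$ it is $n+O(\sqrt n)$.

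\subsection{Lagrangian Duals of Integer Programs}

Consider maximizing $H(y)\in[0,\Omega]$ over a finite set $\mathcal Y$ subject to $n$ coupling constraints $g(y)\ge0$, where $\|g(y)\|\le G$. The dual function is $f(x)=\max_{y\in\mathcal Y}\{H(y)+x^\top g(y)\}$ on $\X=\R^n_+$. An oracle call solves the relaxed problem and returns a maximizer $y^i$. By linear programming duality,
\[
\bar f_k=\sup\Big\{\sum_{i\le k}\lambda_iH(y^i):\ \lambda\ge0,\ \sum_{i\le k}\lambda_i=1,\ \sum_{i\le k}\lambda_ig(y^i)\ge0\Big\}.
\]
This is the value of the restricted master problem of column generation.

Suppose that some convex combination of the vectors $g(y)$ has all entries at least $\eta>0$. Then $f(x)\ge\eta\|x\|$ on $\X$ and $f(0)\le\Omega$, so \eqref{radius} holds at $x^0=0$ with $R=(\Omega+\varepsilon)/\eta$. Theorem~\ref{thm:upper} thus bounds the number of relaxed problems needed to obtain an $\varepsilon$-optimal mixture that satisfies the coupling constraints exactly. Neither $\eta$ nor a feasible starting mixture has to be supplied.

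\subsection{Exact Convex Decomposition}

Let $Q$ be a compact convex subset of the unit ball that contains the ball of radius $1/\kappa$ about the origin. Suppose that we can maximize linear functions over $Q$ and wish to write the origin exactly as a convex combination of the maximizers found. Linear optimization over $Q$ is the first-order oracle of its support function, and the decomposition exists precisely when $\bar f_k$ is finite. The hard instances in Theorem~\ref{thm:lower} are of this form. Both bounds in \eqref{main} therefore hold for the deterministic complexity of this problem. In particular, $n+o(n)$ calls suffice if and only if $\kappa^2\ln\kappa=o(n)$.

\section{Conclusions}\label{sec:conc}

We have determined, up to a constant factor, the number of oracle calls needed to make a subgradient-based detector infeasible and thereby certify a level value. The answer depends on the single ratio $\theta=\kappa^2\ln\kappa/n$. When $\theta$ is small, essentially one call per dimension suffices. When $\theta$ is large, the cost is of order $\ln\theta$ calls per dimension.

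The results have limitations. They count oracle calls in exact arithmetic, and we report no experiments. The algorithm uses a bound $G$ on the subgradients and stores at least $n$ of them. In trials with $\theta(r)>1$ it also uses means of Gaussian measures restricted to polyhedra, which are expensive to compute. The lower bound is proved for deterministic methods.

Several questions are left open. As $\theta\to0$, our bounds place the excess $T(n,\kappa)-n$ between constant multiples of $\kappa^2\ln\kappa$ and $\kappa\sqrt{n\ln\kappa}$, and its exact order is unknown. It is also unknown whether randomization reduces the expected cost of an exact certificate near $\kappa=\sqrt n$. Finally, a version of Lemma~\ref{lem:doubling} based on analytic centers could make the optimal bound practical in every regime.

\end{document}
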